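# Patterns of Serious and Null Steps and the Complexity Exponent of the Absolute-Error Proximal Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fersztand and Sun introduced MPB-FA, a proximal bundle method with an absolute serious step test, for minimizing the sum of an $L$-smooth convex function and a convex piecewise linear function. They argued that keeping cuts makes most serious steps consecutive. We ask which sequences of serious and null steps the method can produce. Up to logarithmic factors, the only restriction is that a run of null steps cannot be longer than $L/\rho$, where $\rho$ is the proximal parameter. Every such pattern occurs on an $\ell_1$-regularized problem of polylogarithmic dimension, even if all cuts are kept, and the model errors can be prescribed as well. On these problems the worst-case complexity is therefore $\widetilde\Theta\big((1+\rho R^2/\epsilon)(1+L/\rho)\big)$ for every $\rho$, where $R$ is the initial distance to a solution. No choice of $\rho$ gives an exponent below $1$ in $1/\epsilon$. In particular, the $O(\epsilon^{-8/9})$ bound proposed for MPB-FA cannot hold with constants polynomial in the geometric data. The lower bound extends to schedules of small proximal parameters and to the classical descent test.

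**Key words.** iteration complexity, proximal bundle method, null steps, lower bounds, pyramidal width

**MSC codes.** 90C25, 90C30, 90C60

## 1. Introduction

### 1.1. Problem statement

We consider
$$\min_{x\in\mathbb R^n}\ h(x):=g(x)+f(x),\qquad f(x)=\max_{(v,b)\in\mathcal V}\{v^\top x+b\},\tag{1.1}$$
where $g$ is convex and $L$-smooth, $\mathcal V$ is finite, and a minimizer $x^*$ exists. A point $x$ is $\epsilon$-optimal if $h(x)-h(x^*)\le\epsilon$. A bundle $\mathcal V^k\subseteq\mathcal V$ defines the model $f_k(x)=\max_{(v,b)\in\mathcal V^k}\{v^\top x+b\}$. The Modified Proximal Bundle method with Fixed Absolute Accuracy of Fersztand and Sun [8] is the following.

> **Algorithm 1 (MPB-FA).** Let $y_0=x_0$, and let $\mathcal V^0$ consist of a cut attaining $f(x_0)$. For $k\ge1$:
>
> 1. Compute $y_k=\arg\min_y\ g(y)+f_{k-1}(y)+\frac\rho2\|y-x_{k-1}\|^2$.
> 2. Find a cut $(v_k,b_k)$ attaining $f(y_k)$. The *model error* is $e_k=f(y_k)-f_{k-1}(y_k)$.
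> 3. Choose $\mathcal V^k\subseteq\mathcal V^{k-1}\cup\{(v_k,b_k)\}$ containing the new cut and all cuts of $\mathcal V^{k-1}$ that are *active*, meaning that they attain $f_{k-1}(y_k)$.
> 4. If $e_k\le\epsilon/2$, set $x_k=y_k$ (*serious step*). Otherwise set $x_k=x_{k-1}$ (*null step*).

Step 3 covers the all-cut and active-cut policies of [8], and our results hold for every choice it allows. A *cycle* is a possibly empty run of null steps together with the serious step that ends it. We also allow a prescribed parameter $\rho_a$ in cycle $a$.

The usual complexity analysis multiplies the number of cycles by the largest possible cycle length. This looks wasteful: when the center barely moves, the cuts from one cycle should shorten the next. This observation is the basis of the improved analysis in [8], and the experiments there support it. It leads to the question of this paper.

*Which sequences of cycle lengths can MPB-FA produce? In particular, does a long cycle place any restriction on the cycles that follow it?*

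One restriction is trivial. If all cuts are kept, each null step adds a new element of $\mathcal V$, so there are at most $|\mathcal V|$ null steps. As $|\mathcal V|$ is usually exponential, the bounds in [8] use instead the diameter $D$ and the pyramidal width $\gamma$ of $\mathcal V$. We show that even when $D$ and $1/\gamma$ are polylogarithmic, the cycle lengths can be chosen independently, over essentially their whole possible range.

### 1.2. Related work

**The proximal bundle method.** Rates for the classical descent test are due to Kiwiel [12] and were refined by Díaz and Grimmer [5]. Liang and Monteiro [15, 16] analyze tests with an absolute tolerance. Liao and Zheng [17] study the test of Algorithm 1 and obtain $O(\epsilon^{-2/(1+\nu)})$ iterations when $f$ has $\nu$-Hölder gradients. For piecewise linear $f$ this is $O(\epsilon^{-2})$. Accelerated variants appear in [9, 18].

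**The effect of keeping cuts.** For (1.1), Fersztand and Sun [8] prove an $O(\epsilon^{-1}\log\epsilon^{-1})$ bound. They then state an $\widetilde O(\epsilon^{-8/9})$ bound, obtained by counting the serious steps that are followed by a null step and tuning $\rho$. Lin and Zhang [18] prove linear convergence for piecewise smooth objectives with quadratic growth when the bundle can hold as many cuts as there are pieces. Their bound is proportional to the bundle size.

**Frank–Wolfe.** A run of null steps is dual to the fully corrective Frank–Wolfe method [2, 8, 22]. That method converges linearly on polytopes [3, 13].

**Lower bounds and prescribed behavior.** Oracle lower bounds such as those in [14, 15] need a dimension comparable to the number of iterations. Such arguments cannot give our results, since in polylogarithmic dimension the center-of-gravity method needs only polylogarithmically many calls. Our main theorem is closer in spirit to the result that GMRES can follow any nonincreasing convergence curve [11], and to counterexamples built by convex interpolation [4, 21]. The tools we borrow are credited in Section 3.1.

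### 1.3. Contributions

1. We show that every pattern with cycle lengths at most $L/\rho$, divided by a polylogarithmic factor, occurs for $f=\|\cdot\|_1$ in polylogarithmic dimension (Theorem 3.1). The model errors may be any numbers in an interval $[\delta,4\delta]$.
2. Conversely, cycles have length $\widetilde O(1+L/\rho)$ on these problems. For general $\mathcal V$ we improve the dependence on small $\rho$ from $\rho^{-3}$ in [8] to $\rho^{-1}$ (Proposition 2.2).
3. We determine the worst-case complexity on these problems for every constant $\rho$, up to logarithmic factors (Theorems 2.3 and 4.2). The product of the number of cycles and their length is attained. This contradicts the explicit form of the $\epsilon^{-8/9}$ bound in [8], and Section 5.1 identifies the step of its proof that fails.

### 1.4. Notation and background

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. Constants in $O$, $\Omega$ and $\Theta$ are absolute in our own statements, and a tilde hides logarithmic factors. A method *needs at least $N$ iterations* if none of $y_0,\dots,y_{N-1}$ is $\epsilon$-optimal. We assume $|\mathcal V|\ge2$.

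We use Hoeffding's inequality in the following form. The average of $m$ independent variables with values in $[-Z,Z]$ differs from its mean by more than $t$ with probability at most $2\exp(-mt^2/(2Z^2))$.

#### 1.4.1. Pyramidal width

We need two facts from [13, Theorem 3 and Lemma 4]. Let $\Phi$ be concave and differentiable, with maximizer $z^*$ over $\operatorname{conv}\mathcal V$. Let $z$ be a nonoptimal convex combination, with positive weights, of a set $S\subseteq\mathcal V$, and let $r=\nabla\Phi(z)$. Then
$$\max_{u\in\mathcal V}\langle r,u\rangle-\min_{u\in S}\langle r,u\rangle\ \ge\ \gamma\,\frac{\langle r,z^*-z\rangle}{\|z^*-z\|}.\tag{1.2}$$
The unit cube has pyramidal width $1/\sqrt n$. Hence for $f=\|\cdot\|_1$, where $\mathcal V=\{\pm1\}^n\times\{0\}$, we have $D=2\sqrt n$ and $\gamma=2/\sqrt n$. In this case we identify a cut with its slope.

#### 1.4.2. Smooth convex interpolation

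Consider finitely many triples $(Y_k,G_k,\hat g_k)$. Taylor, Hendrickx and Glineur [21] show that a convex $P$-smooth function $\hat g$ with $\hat g(Y_k)=\hat g_k$ and $\nabla\hat g(Y_k)=G_k$ exists if and only if
$$S_{kj}:=\hat g_j-\hat g_k-\langle G_k,Y_j-Y_k\rangle\ \ge\ \frac1{2P}\|G_j-G_k\|^2\qquad\text{for all }j,k.\tag{1.3}$$

## 2. Restrictions on the pattern

In this section $\rho$ is constant and $\|x_0-x^*\|\le R$. We follow the method until a serious step produces an $\epsilon$-optimal point.

### 2.1. Number of serious steps

**Lemma 2.1** (see [8, 16]). *There are at most $1+\rho R^2/\epsilon$ cycles, and their centers lie within distance $R$ of $x^*$.*

*Proof.* Strong convexity of the subproblem and $f_{k-1}\le f$ give
$$h(y_k)-e_k-h(x^*)\le\tfrac\rho2\big(\|x_{k-1}-x^*\|^2-\|y_k-x^*\|^2\big).$$
So a serious step to a point that is not $\epsilon$-optimal lowers the squared distance to $x^*$ by at least $\epsilon/\rho$. ∎

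### 2.2. Number of null steps

Put $B^2=1+(\|x^*\|+R)^2$ and
$$\kappa=\frac{D^2}{\gamma^2}\cdot\frac{(L+\rho)B^2+2\gamma}{\rho}.$$
If all offsets $b$ in $\mathcal V$ vanish, put instead $\kappa=(D/\gamma)^2(1+L/\rho)$. In that case the next result is essentially due to Zhou, Gupta and Udell [22]. The general case refines the argument of [3, 8].

**Proposition 2.2.** *Every cycle has length at most $3+2\max\{2,\kappa\}\ln\big(1+2D^2/(\rho\epsilon)\big)$.*

*Proof.* Fix a cycle with center $x$. For $z=(w,\beta)$ let
$$\Phi(z)=\min_y\ g(y)+\tfrac\rho2\|y-x\|^2+w^\top y+\beta .$$
This function is concave, $\rho^{-1}$-smooth, and $(L+\rho)^{-1}$-strongly concave in $w$.

The optimality condition for $y_k$ provides a convex combination $z_k=(w_k,\beta_k)$ of active cuts with $\nabla\Phi(z_k)=(y_k,1)$. This point maximizes $\Phi$ over $\operatorname{conv}\mathcal V^{k-1}$. Likewise, the exact proximal point $p$ of $x$ provides a maximizer $z^*=(w^*,\beta^*)$ over $\operatorname{conv}\mathcal V$ with $\nabla\Phi(z^*)=(p,1)$. Since $\|p-x^*\|\le\|x-x^*\|\le R$, we have $1+\|p\|^2\le B^2$.

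Write $\Delta_k=\Phi(z^*)-\Phi(z_k)$ and $\omega=\|w^*-w_k\|$. We claim that
$$\Delta_k\le\min\{e_k,\ \kappa\rho e_k^2/(2D^2)\}.\tag{2.1}$$
We may assume $\Delta_k>0$. The left side of (1.2) equals $e_k$, so strong concavity gives
$$\Delta_k+\frac{\omega^2}{2(L+\rho)}\le\langle(y_k,1),z^*-z_k\rangle\le e_k\min\Big\{1,\frac{\|z^*-z_k\|}\gamma\Big\}.$$
Optimality of $z^*$ and concavity give $0\le\langle(p,1),z^*-z_k\rangle\le\Delta_k$. Hence $\|z^*-z_k\|\le B\omega+\Delta_k\le B\omega+e_k$, and
$$\Delta_k\le\frac{e_k^2}\gamma+\frac{Be_k\omega}\gamma-\frac{\omega^2}{2(L+\rho)}\le\frac{e_k^2}{\gamma}+\frac{(L+\rho)B^2e_k^2}{2\gamma^2}.$$
This proves (2.1). If the offsets vanish, use $\|z^*-z_k\|=\omega$ instead.

After a null step, $\operatorname{conv}\mathcal V^k$ contains the segment from $z_k$ to the new cut. Therefore
$$\Delta_k-\Delta_{k+1}\ge\max_{0\le t\le1}\Big(te_k-\frac{t^2D^2}{2\rho}\Big)\ge\min\Big\{\frac{e_k}2,\frac{\rho e_k^2}{2D^2}\Big\}.$$
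This has three consequences for a null step $k$:

- By (2.1), $\Delta_{k+1}\le(1-1/\max\{2,\kappa\})\Delta_k$.
- Taking $t=1$ gives $\Delta_{k+1}\le D^2/(2\rho)$.
- Since $e_k>\epsilon/2$, we have $\Delta_k\ge\min\{\epsilon/4,\rho\epsilon^2/(8D^2)\}$.

If the cycle contains $J\ge2$ null steps, it follows that $\exp\big((J-2)/\max\{2,\kappa\}\big)\le(1+2D^2/(\rho\epsilon))^2$. ∎

Multiplying the two bounds gives the following result.

**Theorem 2.3.** *Let*
$$Q=\Big(1+\frac{\rho R^2}\epsilon\Big)\Big(1+\frac L\rho\Big).\tag{2.2}$$
*For $f=\|\cdot\|_1$ on $\mathbb R^n$, MPB-FA finds an $\epsilon$-optimal point in $O\big(n^2Q\log(2+n/(\rho\epsilon))\big)$ iterations.*

## 3. Realizing a prescribed pattern

The *forced execution* with cycle lengths $K_1,\dots,K_T$ performs steps 1–3 of Algorithm 1 and uses $\rho_a$ in cycle $a$. It moves the center exactly at the end of each prescribed cycle. It coincides with MPB-FA whenever the model errors agree with these decisions.

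**Theorem 3.1.** *There is an absolute constant $C\ge2$ with the following property. Let $\ell\ge2$ be an integer and $P=C\ell^8$. Suppose that $L,\rho_1,\dots,\rho_T>0$ and positive integers $K_1,\dots,K_T$ satisfy*
$$K_a\le\tau_a:=\frac L{P\rho_a}\quad(1\le a\le T),\qquad\sum_a\tau_a<2^\ell .\tag{3.1}$$
*Put $N=\sum_aK_a$. Let $0<\delta\le1/L$, let $\delta_1,\dots,\delta_N\in[\delta,4\delta]$, and put $\delta_0=0$.*

*Then there are $n<C\ell^9$, a convex $L$-smooth $g:\mathbb R^n\to\mathbb R$ and a point $x_0$ such that, for $f=\|\cdot\|_1$, the forced execution has these properties.*

1. *$e_k=\delta_k$ for $1\le k\le N$.*
2. *$h$ has a minimizer $x^*$ with $\|x_0-x^*\|\le\delta$ and $\|x^*\|^2\le\delta^2\sum_aL/\rho_a$. Moreover, $|h(y_k)-h(x^*)-\delta_k|\le\delta/4$ for $0\le k\le N$.*
3. *The step ending cycle $a$ moves the center by at most $\delta\sqrt{L/\rho_a}$.*

To obtain the pattern in MPB-FA, take $\delta=\epsilon/2$, with $\delta_k=\delta$ at the ends of cycles and $\delta_k=4\delta$ elsewhere. For fixed $L/\rho$, property 3 says that successive centers are only $O(\epsilon)$ apart. Close centers therefore do not force consecutive serious steps.

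### 3.1. Key ideas of the construction

We choose the trial points and the multipliers first. The optimality conditions then determine the gradients of $g$, and it remains to verify (1.3). There are three ingredients.

**Cuts.** We need exponentially many vertices of a cube. Each must be nearly tight at all later trial points and violated at all earlier ones. Lemma 3.2 hides a factorization of the "greater than" matrix in a small bias of random sign vectors. That this matrix has margin of order $1/\log N$ is classical; see [10].

**Multipliers within a cycle.** Only a few cuts can be kept exactly active. We assign their weights by a binary counter, using the dyadic decomposition familiar from Fenwick trees [7].

**Passing between cycles.** The values of $g$ rise during a cycle, and the multipliers grow with them. If this continued across cycles, the smoothness constant would grow with $N$. We add a second block of coordinates, constant within each cycle, whose drift allows the values to be reset. It follows a screw line in the sense of von Neumann and Schoenberg [19], brought to low dimension by sampling frequencies as in [20].

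### 3.2. A lemma on sign vectors

For $u,v\in\mathbb R^m$ write $[u,v]=u^\top v/m$.

**Lemma 3.2.** *Let $\ell\ge2$, $N<2^\ell$ and $0<\eta\le1$. Put*
$$\theta=\frac\eta{128\ell},\qquad\zeta=\frac\theta{8\ell},\qquad m=2\lceil5\ell\theta^{-4}\rceil .$$
*For $1\le j\le N$, let $A_j\subseteq\{1,\dots,j-1\}$ have at most $\ell$ elements. Then there are $\xi_1,\dots,\xi_N\in\mathbb R^m$ whose coordinates sum to zero and have absolute values in $[\frac14,\frac74]$, such that $\sigma_j=\operatorname{sign}(\xi_j)$ satisfy*
$$[\sigma_i,\xi_j]\ge\zeta\ \ (i\ge j),\qquad-\eta\zeta\le[\sigma_i,\xi_j]\le0\ \ (i<j),\qquad[\sigma_i,\xi_j]=0\ \ (i\in A_j).$$

*Proof.* We work in dimension $m/2$ and finally replace $\xi_j$ by $(\xi_j,-\xi_j)$. This makes the coordinate sums zero and preserves the normalized products.

We first describe one random coordinate. Choose $r$ uniformly in $\{0,\dots,\ell-1\}$ and independent uniform signs $\chi_0,\chi_1,\dots$. Let $\operatorname{bit}_r(i)$ be the coefficient of $2^r$ in the binary expansion of $i$. With probability $1/2$ set, for all $i$ and $j$,
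$$X_i=\chi_{\lfloor i/2^{r+1}\rfloor}\operatorname{bit}_r(i),\qquad X'_j=\chi_{\lfloor j/2^{r+1}\rfloor}\big(1-\operatorname{bit}_r(j)\big).$$
Otherwise set $X_i=1$ and $X'_j=-\eta/(8\ell)$ for all $i$ and $j$.

In the first branch, the mean of $X_iX'_j$ given $r$ is $1$ if $i>j$ and $r$ is the highest bit where they differ. It is $0$ otherwise. Hence
$$\mathbb E X_iX'_j=\frac1{2\ell}\Big(1_{i>j}-\frac\eta8\Big).$$
Given these variables, draw independent signs $\sigma_i$ with means $\theta X_i$. For $i\ne j$,
$$|\mathbb E\sigma_i\sigma_j|\le\theta^2,\qquad\tfrac12\mathbb E\sigma_iX'_j=2\zeta1_{i>j}-4\theta^2 .$$

Now take $m/2$ independent coordinates, so that $\sigma_i$ and $X'_j$ become vectors. We have $4N^2\exp(-m\theta^4/4)<1$. By Hoeffding's inequality, some outcome has all $[\sigma_i,\sigma_j]$ and $[\sigma_i,X'_j]$ within $\theta^2$ of their means. Fix it and put $\tilde\xi_j=\sigma_j+X'_j/2$. For $i\ne j$,
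$$|[\sigma_i,\sigma_j]|\le2\theta^2,\qquad\big|[\sigma_i,\tilde\xi_j]-2\zeta1_{i>j}+4\theta^2\big|\le3\theta^2 .\tag{3.2}$$

It remains to obtain the exact zeros. The normalized Gram matrix of $(\sigma_i)_{i\in A_j}$ has unit diagonal and absolute off-diagonal row sums at most $2\ell\theta^2\le\frac12$. Its inverse thus has $\ell_\infty$ operator norm at most $2$. Also $|[\sigma_i,\tilde\xi_j]|\le7\theta^2$ for $i\in A_j$. So there are coefficients $|\alpha_i|\le14\theta^2$ for which
$$\xi_j=\tilde\xi_j-\sum_{i\in A_j}\alpha_i\sigma_i$$
is orthogonal to every $\sigma_i$ with $i\in A_j$.

The correction changes each coordinate by at most $14\ell\theta^2\le\frac14$. Thus $\operatorname{sign}(\xi_j)=\sigma_j$, and the coordinate bounds hold. For $i\notin A_j$, it changes $[\sigma_i,\tilde\xi_j]$ by at most $28\ell\theta^4\le\theta^2$.

By (3.2), $[\sigma_i,\xi_j]$ lies in $[-8\theta^2,0]$ for $i<j$ and is at least $2\zeta-8\theta^2$ for $i>j$. For $i=j$ it is at least $\frac14$. Since $\eta\zeta=16\theta^2$, the lemma follows. ∎

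### 3.3. A path for the proximal centers

**Lemma 3.3.** *Let $\ell\ge2$, and let $\tau_1,\dots,\tau_T\ge1$ have sum less than $2^\ell$. There are a dimension $d=O(\ell^5)$ depending only on $\ell$, points $q_0=0,q_1,\dots,q_T\in\mathbb R^d$ and numbers $|\nu_a|\le3\ell$ such that $s_a=(q_a-q_{a-1})/\tau_a$ satisfy*
$$\nu_b-\nu_a+\langle s_a,q_b-q_a\rangle\ge1\qquad(1\le a<b\le T),\tag{3.3}$$
$$|\langle s_a,q_b-q_c\rangle|\le14\ell\qquad(1\le a\le T,\ 0\le b,c\le T).\tag{3.4}$$

The proof is in Appendix A. Since $q_b=\sum_{a\le b}\tau_as_a$, inequality (3.4) implies
$$\|s_a\|^2\le14\ell,\qquad\|q_a-q_{a-1}\|^2\le14\ell\tau_a,\qquad\|q_b\|^2\le14\ell\sum_a\tau_a .\tag{3.5}$$

### 3.4. Proof of the main theorem

Set $\Lambda=21\ell$ and $\eta=1/(100\ell)$. Let $c_a=K_1+\dots+K_{a-1}$. The iterations of cycle $a$ are
$$k=c_a+1+i,\qquad0\le i<K_a,$$
and its center is $y_{c_a}$.

#### Step 1: the binary counter

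For $s\ge1$, let $\operatorname{low}(s)$ be the largest power of two dividing $s$. Define $\mathcal B(0)=\emptyset$ and $\mathcal B(i)=\{i\}\cup\mathcal B(i-\operatorname{low}(i))$. For example, $\mathcal B(13)=\{13,12,8\}$. Then
$$\sum_{s\in\mathcal B(i)}\operatorname{low}(s)=i,\qquad\mathcal B(i+1)\subseteq\mathcal B(i)\cup\{i+1\}.$$
For $k=c_a+1+i$, put
$$A_k=\big(\{c_a\}\cup(c_a+\mathcal B(i))\big)\setminus\{0\}\subseteq\{1,\dots,k-1\}.$$
Since $i\le2^\ell-2$, we have $|A_k|\le\ell$. Also
$$A_1=\emptyset,\qquad A_{k+1}\subseteq A_k\cup\{k\}.\tag{3.6}$$

Define $\mu(i)=\sum_{s=1}^i\big(\frac12+2\eta\operatorname{low}(s)\big)$. At most $i/2^r$ of the numbers $1,\dots,i$ are divisible by $2^r$. So $\sum_{s\le i}\operatorname{low}(s)\le\ell i$ for $i<2^\ell$, and
$$0\le\mu(i)\le\tfrac34i.\tag{3.7}$$

#### Step 2: the interpolation data

Apply Lemma 3.2 to the sets $A_k$, with $\eta/28$ in place of $\eta$. Then $m=\Theta(\ell^9)$ and $\zeta=\Theta(\ell^{-3})$. Put $U=588\sqrt2/\zeta$, and for $1\le j\le N$ let
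$$p_j=\frac{\delta_j\sqrt m}{336\,\delta}\cdot\frac{\xi_j}{\|\xi_j\|_1},\qquad u_j=\frac U{\sqrt{2m}}(\sigma_j+\mathbf 1).$$
Put also $p_0=-\mathbf 1/(12\sqrt m)$, $\sigma_0=-\mathbf 1$ and $u_0=0$. Then $\|p_j\|\le\frac1{12}$. Exactly half the coordinates of $\sigma_j$ are positive for $j\geq1$, by the doubling in Lemma 3.2, so $\|u_j\|\le U$.

For $i,j\ge1$, the identity $\mathbf 1^\top\xi_j=0$ gives
$$\langle u_i,p_j\rangle=\frac{7\delta_jm}{4\delta\|\xi_j\|_1}\cdot\frac{[\sigma_i,\xi_j]}\zeta .$$
The first factor lies in $[1,28]$. Therefore
$$\langle u_i,p_j\rangle\ge1\ \ (i\ge j),\qquad-\eta\le\langle u_i,p_j\rangle\le0\ \ (i<j),\qquad\langle u_i,p_j\rangle=0\ \ (i\in A_j).\tag{3.8}$$

Take $q_a,s_a,\nu_a$ from Lemma 3.3. The numbers $m,U,d$ depend only on $\ell$, so we can fix $C$ such that
$$P\ge16\Lambda^2U^2,\qquad P\ge16\ell d,\qquad n:=m+d<C\ell^9 .$$
For $k=c_a+1+i$ define
$$\begin{aligned}
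w_k&=\Lambda u_{c_a}+\frac1{4\tau_a}\sum_{s\in\mathcal B(i)}\operatorname{low}(s)\,u_{c_a+s},&Y_k&=(p_k,q_a),\\
G_k&=-\Big(w_k+\frac{p_k-p_{c_a}}{\tau_a},\ s_a\Big),&\hat g_k&=\nu_a+\frac{\mu(i)}{4\tau_a}.
\end{aligned}$$
Add one triple for the minimizer:
$$Y_*=0,\qquad G_*=-(2\Lambda u_N,0),\qquad\hat g_*=\Lambda .$$
We write $Y_0=(p_0,0)$, but prescribe no data at $Y_0$.

The coefficients in $w_k$ sum to at most $\Lambda+\frac14$, and $0\le\hat g_k-\nu_a\le\frac14$. By (3.5), all prescribed gradients have norm at most $2\Lambda U$.

#### Step 3: the interpolation inequalities

Let $k$ lie in cycle $a$ and $j$ in cycle $b$. Since $\langle w_k,p_k\rangle=0$,
$$S_{kj}=\hat g_j-\hat g_k+\langle w_k,p_j\rangle+\langle s_a,q_b-q_a\rangle+\frac{\langle p_k-p_{c_a},p_j-p_k\rangle}{\tau_a}.\tag{3.9}$$
The last term has absolute value at most $1/(36\tau_a)$. The formula also holds for $j=*$, with $p_j=0$ and $b=0$.

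*Case 1: $j$ lies in a later cycle.* By (3.3) and (3.8),
$$S_{kj}\ge1-\tfrac14-\eta(\Lambda+\tfrac14)-\tfrac1{36}\ge\tfrac12 .$$

*Case 2: $j$ lies in an earlier cycle.* Every index in $w_k$ is at least $c_a\ge j$, so $\langle w_k,p_j\rangle\ge\Lambda$. By (3.4),
$$S_{kj}\ge-6\ell-\tfrac14+\Lambda-14\ell-\tfrac1{36}\ge\tfrac12 .$$

*Case 3: one index is $*$.* We have
$$S_{k*}\ge\Lambda-3\ell-\tfrac14-14\ell-\tfrac1{36}\ge\tfrac12,\qquad S_{*j}=\hat g_j-\Lambda+2\Lambda\langle u_N,p_j\rangle\ge\Lambda-3\ell\ge\tfrac12 .$$

In these three cases the squared difference of the gradients is at most $16\Lambda^2U^2\le P$. Hence (1.3) holds.

*Case 4: both indices lie in cycle $a$.* Write $k=c_a+1+i$ and $j=c_a+1+i'$ with $i<i'$. We check both orders.

Let $2^r$ be the highest bit where $i$ and $i'$ differ, and let $i_0$ be their common part above that bit. Put $W=i'-i_0$. Then
$$i_0\le i<i_0+2^r\le i',\qquad2^r\le W<2^{r+1},\qquad W\le\tau_a .$$
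The sum $\mu(i')-\mu(i)$ contains the term $s=i_0+2^r$. Also $\operatorname{low}(i_0+s)=\operatorname{low}(s)$ for $1\le s\le W$. Thus, by (3.7),
$$\tfrac12+2\eta2^r\le\mu(i')-\mu(i)\le\mu(W)\le\tfrac34W .$$

The vector $u_{c_a}$ and the vectors $u_{c_a+s}$ with $s\in\mathcal B(i_0)$ occur in $w_k$ and $w_j$ with the same coefficients. They are orthogonal to both $p_k$ and $p_j$.

The other terms of $w_k$ have total coefficient $(i-i_0)/(4\tau_a)$. The other terms of $w_j$ have total coefficient $W/(4\tau_a)$, and their indices are at least $c_a+i_0+2^r\ge k$. By (3.8),
$$4\tau_a\langle w_k,p_j\rangle\ge-\eta2^r,\qquad4\tau_a\langle w_j,p_k\rangle\ge W .$$
Substitution in (3.9) gives
$$4\tau_aS_{kj}\ge\tfrac12+\eta2^r-\tfrac19\ge\tfrac12\eta W,\qquad4\tau_aS_{jk}\ge\tfrac14W-\tfrac19\ge\tfrac12\eta W .$$
On the other hand,
$$\|G_j-G_k\|^2\le\Big(\frac{2WU}{4\tau_a}+\frac1{6\tau_a}\Big)^2\le\frac{U^2W^2}{\tau_a^2}\le\frac{U^2W}{\tau_a}.$$
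Since $P\ge4U^2/\eta$, inequality (1.3) holds in both orders.

We conclude that a convex $P$-smooth function $\hat g$ on $\mathbb R^n$ interpolates all the data.

#### Step 4: the execution

Put $\lambda=336\,\delta/\sqrt m\le\delta/2$ and $H=4\lambda(\ell\sum_a\tau_a)^{1/2}$. Define
$$x^*=(0,-H\mathbf 1),\qquad y_k=x^*+\lambda Y_k,\qquad g(x)=\frac{L\lambda^2}P\,\hat g\Big(\frac{x-x^*}\lambda\Big)+\mathbf 1^\top x,$$
and let $x_0=y_0$. The function $g$ is convex and $L$-smooth.

By (3.5), the last $d$ coordinates of every $y_k$ are negative. The first $m$ are nonzero. So the cut of $\|\cdot\|_1$ at $y_k$ is unique and equals $v_k=(\sigma_k,-\mathbf 1)$. In particular $v_0=-\mathbf 1$. Since $L\lambda\le1$,
$$\frac{L\lambda}P(u_i,0)=\varphi\,(v_i-v_0),\qquad\varphi:=\frac{L\lambda U}{P\sqrt{2m}}\le\frac1{2\Lambda}.\tag{3.10}$$

We show by induction that the trial points are the $y_k$ and that
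$$\{v_0\}\cup\{v_i:i\in A_k\}\subseteq\mathcal V^{k-1}\subseteq\{v_0,\dots,v_{k-1}\}.\tag{3.11}$$
The inclusions hold for $k=1$. Assume them for an iteration $k$ in cycle $a$.

The number $(v_i-v_0)^\top y_k$ is a positive multiple of $\langle u_i,p_k\rangle$. By (3.8), $f_{k-1}(y_k)=v_0^\top y_k$, and all cuts on the left of (3.11) are active. Using $\rho_a=L/(P\tau_a)$, we find
$$-\nabla g(y_k)-\rho_a(y_k-y_{c_a})=v_0+\frac{L\lambda}P(w_k,0).$$
By (3.10), the right side is a convex combination of those active cuts. Hence $y_k$ is the unique solution of the subproblem. Step 3 of Algorithm 1 and (3.6) now give (3.11) for $k+1$.

The model error is
$$e_k=(v_k-v_0)^\top y_k=\lambda\|p_k\|_1=\delta_k,$$
which is property 1.

Next, $-\nabla g(x^*)=v_0+2\Lambda\varphi(v_N-v_0)$ is a convex combination of two subgradients of $\|\cdot\|_1$ at $x^*$. So $x^*$ minimizes $h$. We have $\|x_0-x^*\|=\lambda/12$ and
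$$\|x^*\|^2=16\lambda^2\ell d\sum_a\tau_a\le\delta^2P\sum_a\tau_a=\delta^2\sum_a L/\rho_a .$$
For $0\le k\le N$,
$$h(y_k)-h(x^*)-\delta_k=\frac{L\lambda^2}P\big(\hat g(Y_k)-\Lambda\big).$$
The last bracket has absolute value at most $2\Lambda\le P$ when $k\ge1$. For $k=0$, smoothness at $Y_*$ bounds it by $2\Lambda U/12+P/288\le P$. Since $L\lambda^2\le\delta/4$, property 2 follows.

Finally, by (3.5), the squared displacement of the center in cycle $a$ is at most $\lambda^2(\frac1{36}+14\ell\tau_a)\le\delta^2P\tau_a$. This is property 3. ∎

## 4. Iteration complexity of MPB-FA

Throughout this section we assume
$$0<\epsilon\le\min\{1/L,\ LR^2/64\}.\tag{4.1}$$
In particular $\epsilon\le R/8$.

### 4.1. A slow coordinate

When MPB-FA runs on the instances of Theorem 3.1, its centers are already $\epsilon$-optimal. We keep them away from optimality with a Huber function, a standard worst case for gradient methods [6]. Put $c=16\epsilon/R$. Let $\operatorname{Hub}(t)=Lt^2/2$ for $|t|\le c/L$, and $\operatorname{Hub}(t)=c|t|-c^2/(2L)$ otherwise.

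**Lemma 4.1.** *Take an instance from Theorem 3.1 with $\delta\le\epsilon/2$, or the empty instance of dimension zero. Append a coordinate $z$, replace $g$ by $g(x)+z+\operatorname{Hub}(z+R)$, use the $\ell_1$ norm on all coordinates, and start at $(x_0,-R/2)$.*

*The point $(x^*,-R)$ is a minimizer, at distance between $R/2$ and $R$ from the start. The model errors and the $x$-parts of the trial points are unchanged. If $\sum_{b\le a}1/\rho_b\le R^2/(64\epsilon)$, the trial points of cycle $a$ have*
$$z=-\frac R2-c\sum_{b\le a}\frac1{\rho_b}.$$
*Neither these points nor the starting point are $\epsilon$-optimal.*

*Proof.* The new objective is $h(x)+\operatorname{Hub}(z+R)+2\max\{z,0\}$, which gives the first claim.

Suppose that all earlier points have $z\in[-R,-R/2]$. Then every cut has slope $-1$ in $z$. The subproblem splits into the old subproblem and a proximal step for $\operatorname{Hub}(\cdot+R)$. The latter stays in $[-R,-R/2]$, so the splitting persists.

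For $z+R\ge R/4\ge c/L$, the Huber term has slope $c$ and value at least $cR/8=2\epsilon$. The remaining claims follow. ∎

### 4.2. The lower bound

**Theorem 4.2.** *Assume (4.1). In each case below there is an instance with $f=\|\cdot\|_1$, a convex $L$-smooth $g$ and $\|x_0-x^*\|\le R$.*

*(a) (Schedules.) Suppose that*
$$\sum_{a<T}\frac1{\rho_a}\le\frac{R^2}{64\epsilon}<\sum_{a\le T}\frac1{\rho_a}.$$
*Let $\Sigma=\sum_{a\le T}L/\rho_a\le2^\ell$, where $\ell\ge2$ is an integer, and suppose that $\rho_a\le L/(C\ell^8)$ for $a\le T$. Then, in dimension at most $C\ell^9+1$, MPB-FA needs at least*
$$\frac{\Sigma}{2C\ell^8}\ \ge\ \frac{LR^2}{128\,C\ell^8\,\epsilon}$$
*iterations.*

*(b) (Any constant parameter.) Let $\rho>0$, and define $Q$ by (2.2). Then, in dimension $O(\log^9Q)$, MPB-FA needs $\Omega(Q/\log^8Q)$ iterations.*

*Proof.* (a) Apply Theorem 3.1 with $K_a=\lfloor\tau_a\rfloor\ge\tau_a/2$ and $\delta=\epsilon/2$. Prescribe error $\delta$ at the ends of cycles and $4\delta$ elsewhere. Then apply Lemma 4.1. The forced execution is the execution of MPB-FA.

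The starting point and the points of the first $T-1$ cycles are not $\epsilon$-optimal, by Lemma 4.1. The null steps of cycle $T$ have optimality gap at least $4\delta-\delta/4>\epsilon$. So the method needs at least $\sum_aK_a\ge\Sigma/(2P)$ iterations.

(b) Take $\ell=\lceil\log_2Q\rceil$, noting that $Q\ge64$. Let
$$T=\Big\lfloor\frac{\rho R^2}{64\epsilon}\Big\rfloor+1\ge\frac1{65}\Big(1+\frac{\rho R^2}\epsilon\Big).$$
Then $TL/\rho\le Q\le2^\ell$. If $\rho\le L/P$, part (a) gives at least $TL/(2P\rho)\ge Q/(260P)$ iterations. If $\rho>L/P$, the slow coordinate alone gives at least $T\ge Q/(130P)$ iterations. ∎

For fixed $L$ and $R$, Theorems 2.3 and 4.2 agree up to a power of $\log Q$ on $\ell_1$-regularized problems of dimension $O(\log^9Q)$. Since
$$Q=1+\frac L\rho+\frac{(L+\rho)R^2}\epsilon,$$
every $\rho$ between $\epsilon/R^2$ and $L$ has the same worst-case complexity $\widetilde\Theta(LR^2/\epsilon)$. In this range, changing $\rho$ only exchanges serious steps for null steps. By part (a), the same exchange occurs for nonmonotone schedules of small parameters. This differs from gradient descent, where a prescribed stepsize schedule improves the exponent [1].

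### 4.3. Other serious step tests

Because Theorem 3.1 prescribes the model errors exactly, it applies to other tests as well. The classical test, with $\beta\in(0,1)$, accepts $y_k$ when
$$h(x_{k-1})-h(y_k)\ge\beta\pi_k,\qquad\pi_k:=h(x_{k-1})-g(y_k)-f_{k-1}(y_k).$$

**Corollary 4.3.** *Let $\rho\ge256\epsilon/R^2$. Theorem 4.2(b) also holds for the classical test, and for the test $e_k\le\delta$ with any $0<\delta\le\epsilon/2$.*

*Proof.* Repeat the construction and count only the first $T-1\ge T/2$ cycles. Their points are not $\epsilon$-optimal, by Lemma 4.1. With the slow coordinate alone, all errors vanish and both tests accept every step. It remains to check that the tests accept error $\delta$ and reject error $4\delta$. This is immediate for the absolute test.

For the classical test choose $\delta=(1-\beta)c^2/(2\rho)\le\epsilon/2$. The test is equivalent to $e_k\le(1-\beta)\pi_k$. In cycle $a<T$, Lemma 4.1 and property 2 of Theorem 3.1 give
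$$|\pi_k-c^2/\rho-\delta_{c_a}|\le\delta/2,\qquad\delta_{c_a}\in\{0,\delta\}.$$
Thus $(1-\beta)\pi_k\in[\frac32\delta,\frac72\delta]$, as required. ∎

One might try to avoid long cycles by forcing a serious step after a fixed number of iterations. This can be much worse.

**Corollary 4.4.** *Modify MPB-FA so that a cycle ends after at most $K$ iterations. Suppose that $\ell=\lfloor(L/(C\rho K))^{1/8}\rfloor\ge2$. On an $\ell_1$-regularized instance of dimension $O(\ell^9)$ with $\|x_0-x^*\|\le R$, the modified method needs at least $2^\ell/26-K$ iterations.*

*Proof.* The number $\tau=L/(P\rho)$ lies in $[K,26K]$. Let $T$ be the largest integer with $T\tau<2^\ell$, so that $TK\ge2^\ell/26-K$. If $T=0$ there is nothing to prove.

Otherwise apply Theorem 3.1 with $\delta=\epsilon/2$, all $K_a=K$ and all $\delta_k=2\epsilon$, and append the slow coordinate. The test never passes, so every cycle has length $K$. By property 2 and Lemma 4.1, none of $y_0,\dots,y_{TK}$ is $\epsilon$-optimal. ∎

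## 5. Discussion and conclusions

### 5.1. Comparison with the $\epsilon^{-8/9}$ bound

Take $L=R=1$ and $\epsilon\le\rho\le1$. Then $1/\epsilon\le Q\le4/\epsilon$. The instances of Theorem 4.2(b) have $\|x^*\|\le2$ and $\frac12\le\|x_0-x^*\|\le1$. The quantities $n$, $D$, $1/\gamma$ and the Lipschitz constant of $f$ are polylogarithmic in $1/\epsilon$.

On these instances, the explicit bound derived in [8, Section 3.4] is
$$O\Big(\frac\rho\epsilon+\operatorname{poly}(n)\,\rho^{-7/2}\epsilon^{-1/2}\log\frac1\epsilon\Big).$$
For $\rho=\epsilon^{1/9}$ this is $\widetilde O(\epsilon^{-8/9})$, whereas the method needs $\widetilde\Omega(\epsilon^{-1})$ iterations. That bound therefore fails for both the all-cut and the active-cut policy.

The gap is in the geometric lemma of [8, Section 3.4.2]. Its proof takes the Frank–Wolfe gap along the normalized gradient to be at least $\gamma$ whenever the new vertex is outside the bundle. Inequality (1.2) gives this only after multiplying $\gamma$ by a cosine, which can be arbitrarily small. For example, take $f(x)=|x|$, the bundle $\{(-1,0)\}$ and a small trial point $y>0$. The normalized gap is $2y/\sqrt{1+y^2}$, while $\gamma=2$.

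Our results do not affect the duality correspondence or the first complexity bound in [8]. They show that the exponent of that first bound is the right one. They also do not contradict bounds whose constants depend arbitrarily on $f$, such as the bound $|\mathcal V|$ on the number of null steps.

### 5.2. Scope of the lower bound

The function $g$ depends on the tolerance and on the prescribed parameters. Our constants are large, and we have not optimized the logarithmic exponents. The results concern the worst case and are compatible with the favorable behavior observed in [8].

We do not treat adaptively chosen parameters, or schedules that mix small parameters with parameters close to or above $L$. We also do not know whether the same patterns occur when $g$ is quadratic.

### Conclusions

On problems of polylogarithmic dimension with a well-conditioned piecewise linear part, the condition number of the proximal subproblem limits the length of each cycle of MPB-FA. Up to logarithmic factors it is the only limit: earlier cycles, close centers and a full bundle impose no further restriction. A guarantee with an exponent below $1$ and polynomial geometric constants must therefore use more structure in $g$ or change the method.

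## Appendix A. Proof of Lemma 3.3

Put $\alpha=1/\ell\le\frac12$, $t_0=0$ and $t_a=\tau_1+\dots+\tau_a$. Let $F(u)=\operatorname{sign}(u)|u|^\alpha$, and define
$$M_{ab}=\frac1{\tau_a}\int_{t_{a-1}}^{t_a}F(t_b-t)\,dt,\qquad\nu_a=-\tfrac12\tau_a^\alpha .$$
Since $t_T<2^\ell$, we have $|M_{ab}|\le2$ and $|\nu_a|\le1$.

Let $b>a$. We have $t_b-t_a\ge\tau_b$, and the function $u\mapsto(u+\tau_b)^\alpha-u^\alpha$ is decreasing. Hence
$$M_{ab}-M_{aa}=\frac1{\tau_a}\int_0^{\tau_a}\big[(u+t_b-t_a)^\alpha-u^\alpha\big]du\ge(\tau_a+\tau_b)^\alpha-\tau_a^\alpha .$$
By concavity of $u^\alpha$ and $\tau_a,\tau_b\ge1$,
$$\nu_b-\nu_a+M_{ab}-M_{aa}\ge(\tau_a+\tau_b)^\alpha-\frac{\tau_a^\alpha+\tau_b^\alpha}2\ge(2^\alpha-1)\Big(\frac{\tau_a+\tau_b}2\Big)^\alpha\ge\alpha\ln2 .\tag{A.1}$$

We now realize $M$ approximately by inner products. Integration by parts, and $1-\cos v\ge v^2/3$ on $[0,1]$, give
$$J:=\int_0^\infty v^{-1-\alpha}\sin v\,dv=(1+\alpha)\int_0^\infty v^{-2-\alpha}(1-\cos v)\,dv\ge\tfrac13 .$$
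By scaling, $F(u)=J^{-1}\int_0^\infty\omega^{-1-\alpha}\sin(\omega u)\,d\omega$.

Let $\omega$ be random with density $\alpha\omega_0^\alpha\omega^{-1-\alpha}$ on $[\omega_0,\infty)$, where $\omega_0=2^{-10\ell}$. Put $Z=2^{10}\ell/J=O(\ell)$. For $|u|\le2^\ell$,
$$|Z\,\mathbb E\sin(\omega u)-F(u)|\le\frac{|u|\,\omega_0^{1-\alpha}}{J(1-\alpha)}\le6\cdot2^{-4\ell}\le\frac\alpha{16}.\tag{A.2}$$

Draw independent copies $\omega_1,\dots,\omega_{d'}$, and define a curve in $\mathbb R^{2d'}$ by
$$\Gamma(t)=\sqrt{Z/d'}\,\big(\omega_i^{-1/2}\cos\omega_it,\ \omega_i^{-1/2}\sin\omega_it\big)_{i\le d'}.$$
Then $\langle\Gamma'(t),\Gamma(t')\rangle=\frac Z{d'}\sum_i\sin(\omega_i(t'-t))$. Set $q_a=\Gamma(t_a)$, so that
$$\langle s_a,q_b\rangle=\frac1{d'}\sum_{i=1}^{d'}\frac Z{\tau_a}\int_{t_{a-1}}^{t_a}\sin\big(\omega_i(t_b-t)\big)\,dt .$$
This is an average of independent variables bounded by $Z$. By (A.2), its mean is within $\alpha/16$ of $M_{ab}$.

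There are at most $4^\ell$ pairs $(a,b)$. By Hoeffding's inequality, for some $d'=O(\ell Z^2/\alpha^2)=O(\ell^5)$ depending only on $\ell$, there is an outcome with
$$|\langle s_a,q_b\rangle-M_{ab}|\le\alpha/8\qquad\text{for all }a,b.$$
For this outcome, $|\langle s_a,q_b-q_c\rangle|\le4+\alpha/4$. Moreover, (A.1) gives
$$\nu_b-\nu_a+\langle s_a,q_b-q_a\rangle\ge\alpha(\ln2-\tfrac14)\ge\alpha/3\qquad(a<b).$$
Finally, multiply the $\nu_a$ by $3\ell$ and the $q_a$ by $\sqrt{3\ell}$, and translate so that $q_0=0$. This proves (3.3) and (3.4) with $d=2d'$. ∎
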